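# Rooted connections in digraphs with unequal demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frank showed that a cheapest subgraph of a digraph with $k$ edge-disjoint, or $k$ openly disjoint, paths from a root to every other node can be found by matroid intersection. We remove the hypothesis that the digraph is rooted $k$-connected. In an arbitrary digraph, the minimal subgraphs that preserve all local connectivities from the root, up to a threshold $k$, are the largest common independent sets of two matroids. In particular, a cheapest connectivity-preserving flame in the sense of Lovász can be computed in strongly polynomial time, which was known for acyclic digraphs. The same matroids also handle Steiner nodes. If all but $s$ nodes demand $k$ edge-disjoint paths and the others demand fewer, then a cheapest solution can be found in time $2^{O(s^2)}$ times a polynomial, with $k$ part of the input. The order of this exponent is optimal under the Exponential Time Hypothesis. For openly disjoint paths, a single Steiner node makes the problem NP-hard.

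## 1 Introduction

Let $D=(V,A)$ be a loopless digraph with a root $r$ that no edge enters, and let $c:A\to\mathbf Q_+$ be a cost function. Parallel edges are allowed. For $F\subseteq A$, let $\lambda(r,v;F)$ be the maximum number of edge-disjoint $rv$-paths in $(V,F)$.

Fix an integer $1\le k\le|A|$ and a function $g:V-r\to\{1,\dots,k\}$. Define $\lambda_g(r,v;F)$ in the same way, under the restriction that each node $u$ is an inner node of at most $g(u)$ of the paths. The choice $g\equiv1$ gives openly disjoint paths. The choice $g\equiv k$ puts no restriction on systems of at most $k$ paths.

A **demand function** is a function $h:V-r\to\mathbf Z_+$ with

$$h(v)\le\min\{k,\lambda_g(r,v;A)\}\quad\text{for every }v\in V-r. \tag{1}$$

A node is **saturated** if it satisfies (1) with equality. A set $F\subseteq A$ is a **connector** if $\lambda_g(r,v;F)\ge h(v)$ for every $v\in V-r$. We want to find a cheapest connector. This includes the directed Steiner tree problem, so it is NP-hard. Our starting point is the following tractable case.

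**Theorem 1.1** (Frank [7, Theorems 3.4 and 4.9]). *If $h\equiv k$, then the minimal connectors are the common independent sets of size $k(|V|-1)$ of two matroids. If $h$ takes only the values $0$ and $k$, and the head of every edge of positive cost has demand $k$, then a cheapest connector can be found in polynomial time by a submodular flow algorithm.*

By (1), the first statement concerns digraphs in which every node is $k$-connected from the root. In other digraphs it is natural to ask that each node keep the connectivity it has. A classical theorem says that this needs no more edges than the in-degrees force.

**Theorem 1.2** (Lovász [12]). *Every rooted digraph has an edge set $F$ such that, for each $v\in V-r$, both $\lambda(r,v;F)$ and the in-degree of $v$ in $F$ equal $\lambda(r,v;A)$.*

We call such a set a **full flame**. Joó [9] studied the structure of flames and their fractional versions. Szeszlér [15] showed how to find a cheapest full flame in an acyclic digraph and left the general case open. We know of no solution since. The case in which every node has a minimum cut consisting of edges leaving $r$ amounts to packing reachability arborescences at minimum cost. Bérczi and Frank [2] solved that problem, and Király, Szigeti and Tanigawa [10] treated such packings by matroid intersection.

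A second way to go beyond Theorem 1.1 is to let edges of positive cost enter **Steiner nodes**, by which we mean the nodes of demand less than $k$. Suppose that there are $s$ of them and that their demands are zero. For $k=1$ one can try all $2^s$ sets of Steiner nodes. For larger $k$, guessing the edges that enter them and applying Theorem 1.1 takes time $|A|^{O(ks)}$. We are not aware of a better exact algorithm in terms of $s$. For edge-disjoint paths, Chan, Laekhanukit, Wei and Zhang [3] gave an $O(\log k\log q)$-approximation when no edge joins two Steiner nodes, where $q$ is the number of nodes of demand $k$. Nutov [13] extended it to the case where no edge of positive cost joins two Steiner nodes.

We extend Theorem 1.1 in both directions by a single matroid construction (Theorem 3.4). It has the following consequences, where $O^*$ suppresses a factor polynomial in the input size.

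(A) If the head of every edge of positive cost is saturated, then one weighted matroid intersection finds a cheapest connector. This holds for every digraph and every $g$ (Theorem 3.5). It contains both cases of Theorem 1.1, and it gives a cheapest full flame in strongly polynomial time.

(B) For edge-disjoint paths and $s$ Steiner nodes with arbitrary demands, a cheapest connector can be found in time $O^*(2^{O(s^2)})$, and also in time $O^*((s+1)^{ks})$. If no edge of positive cost joins two Steiner nodes, then $O^*(2^{O(s)})$ suffices (Theorem 4.3). The first and third bounds use a recent algorithm for mixed-integer programming [16].

(C) Under the Exponential Time Hypothesis, the exponents in (B) have optimal order, the second one for each fixed $k\ge3$ (Theorem 4.4). For openly disjoint paths, the problem is NP-hard when $s=1$, and W[1]-hard with parameter $s$ when $k=3$ (Theorem 4.5).

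Several ingredients come from earlier work. As in [7], we fix in-degrees to turn lower bounds on entering edges into upper bounds on induced edges. Lemma 2.3 is a fractional form of the argument behind Theorem 1.2; compare [9]. Our blocks play a role similar to that of the atoms in [2]. Reformulating an integer program with few integer variables is a known device; see [1]. What is new is the choice of the quantities to fix, and of the sets to count on, so that unequal demands still give a matroid.

## 2 Preliminaries on minimum cuts, blocks and bundles

Until Section 3.3 we consider edge-disjoint paths only, with no threshold $k$ and no function $g$. Thus $h(v)\le\lambda(r,v;A)$, and $F$ is a connector if $\lambda(r,v;F)\ge h(v)$ for all $v\in V-r$. We fix a set $T\subseteq V-r$ of **terminals** such that

$$h(t)=\lambda(r,t;A)\quad\text{for every }t\in T.$$

The other nodes may have arbitrary demands.

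For $x\in\mathbf R_+^A$ and $J\subseteq A$, write $x(J)=\sum_{e\in J}x(e)$. Let $\varrho_x(X)$ be the sum of $x$ over the edges entering a node set $X$, and let $\varrho(X)$ be the number of these edges. Both functions are submodular. Let $J[X]$ be the set of edges of $J$ with both ends in $X$. By Menger's theorem, the connectors correspond to the integer points of

$$P=\{x\in[0,1]^A:\ \varrho_x(X)\ge h(v)\text{ whenever }v\in X\subseteq V-r\}.$$

For $t\in T$, the sets $X$ with $t\in X\subseteq V-r$ and $\varrho(X)=h(t)$ are the minimum cuts for $t$. They are closed under union. Let $C_t$ be the largest one.

**Proposition 2.1.** *If $t,u\in T$ and $u\in C_t$, then $C_u\subseteq C_t$.*

*Proof.* Since $u\in C_t\cap C_u$, we have $\varrho(C_t\cap C_u)\ge h(u)=\varrho(C_u)$. Submodularity gives $\varrho(C_t\cup C_u)\le\varrho(C_t)$, so $C_t\cup C_u$ is a minimum cut for $t$. •

We partition $V$ into **blocks**. Two terminals $t,u$ lie in the same block if $C_t=C_u$. Every other node, including $r$, is a block by itself. For a block $K$ of terminals, let $C_K$ and $h_K$ be the common values of $C_t$ and $h(t)$ for $t\in K$. Then $K\subseteq C_K$, and Proposition 2.1 shows that

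$$C_w\subsetneq C_K\quad\text{for every terminal }w\in C_K-K. \tag{2}$$

Next we partition the edges whose heads are not terminals into **bundles**. Two such edges lie in the same bundle if they have the same head and their tails lie in the same block. That block is the **tail block** of the bundle.

The **profile** of $x\in\mathbf R^A$ is the vector of the values $x(B)$, where $B$ ranges over the bundles. We call $x$ **trimmed** if $\varrho_x(\{t\})=h(t)$ for every $t\in T$. These terms apply to edge sets through their incidence vectors. Put

$$P(z)=\{x\in P:\ x\text{ has profile }z\},\qquad Q(z)=\{x\in P(z):\ x\text{ is trimmed}\}.$$

A vector $x\in[0,1]^A$ **serves** a terminal $t$ if $\varrho_x(X)\ge h(t)$ whenever $t\in X\subseteq C_t$. A member of $P$ serves all terminals.

**Lemma 2.2.** *Suppose that $x\in[0,1]^A$ serves $t\in T$. Then $x(e)=1$ for every edge $e$ entering $C_t$, and*

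$$\varrho_x(X\cup C_t)\le\varrho_x(X)\quad\text{whenever }t\in X\subseteq V-r. \tag{3}$$

*Proof.* We have $h(t)\le\varrho_x(C_t)\le\varrho(C_t)=h(t)$, which proves the first statement. Hence $\varrho_x(X\cap C_t)\ge h(t)=\varrho_x(C_t)$, and (3) follows by submodularity. •

**Lemma 2.3.** *For every $x\in P(z)$ there is an $x'\in Q(z)$ with $x'\le x$. If $x$ is integral, then $x'$ can be chosen integral.*

*Proof.* Fix $t\in T$. There is an $rt$-flow $\varphi\le x$ of value $h(t)$ that vanishes on the edges leaving $t$. It can be chosen integral if $x$ is integral. Let $x'$ agree with $\varphi$ on the edges with head $t$, and with $x$ elsewhere. Then $x'$ has profile $z$ and $\varrho_{x'}(\{t\})=h(t)$. Since $x'\ge\varphi$, it serves $t$.

We check that $x'\in P$. Only sets $X$ containing $t$ are affected. An edge with head $t$ that enters $X\cup C_t$ also enters $C_t$, so both $x$ and $x'$ equal $1$ on it. By (3), for every $v\in X$,

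$$\varrho_{x'}(X)\ge\varrho_{x'}(X\cup C_t)=\varrho_x(X\cup C_t)\ge h(v).$$

Applying this operation to each terminal in turn proves the lemma. •

## 3 Connectors via matroid intersection

In Sections 3.1 and 3.2, $z$ is an integer vector with $P(z)\ne\emptyset$. We do not assume that $P(z)$ contains an integer point. By Lemma 2.3 we may fix a vector $x^0\in Q(z)$.

### 3.1 The matroid of a block

For a matroid $M$, let $P(M)$ be the convex hull of the incidence vectors of its independent sets. We need two classical facts.

**Theorem 3.1** (Edmonds [6]; see also [14]).

(a) *Let $b$ be a non-negative, non-decreasing, integer-valued function on the non-empty subsets of a finite set $E$, submodular on intersecting pairs. Then there is a matroid $M$ on $E$ with*
$$P(M)=\{x\in[0,1]^E:\ x(J)\le b(J)\text{ for }\emptyset\ne J\subseteq E\}.$$

(b) *For two matroids $M_1,M_2$ on $E$, the polytope $P(M_1)\cap P(M_2)$ is integral.*

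Let $K$ be a block of terminals. Define

$$\mathcal F_K=\{X\subseteq C_K:\ X\cap K\ne\emptyset,\ \text{and } C_w\subseteq X\text{ for every terminal }w\in X-K\}.$$

By (2), $C_K\in\mathcal F_K$. If $X,Y\in\mathcal F_K$ share a node of $K$, then $X\cap Y$ and $X\cup Y$ belong to $\mathcal F_K$. A block other than $K$ that meets a member of $\mathcal F_K$ is contained in that member.

Let $A_K$ be the set of edges $uv\in A[C_K]$ such that either $v\in K$, or $u\in K$ and $v\notin T$. The sets $A_K$ are pairwise disjoint, and every edge of $A_K$ has an end in $K$.

For $X\in\mathcal F_K$, let $m_K(X)$ be the number of edges entering $X$ whose heads lie in $T-K$. Let $z_K(X)$ be the sum of $z(B)$ over the bundles $B$ whose head lies in $X$ and whose tail block either equals $K$ or is disjoint from $X$. Define the integer

$$\beta_K(X)=h_K(|X\cap K|-1)+m_K(X)+z_K(X).$$

**Lemma 3.2.** *Let $x\in[0,1]^A$ be trimmed and have profile $z$. If $x$ serves every terminal in $C_K-K$, then*

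$$\varrho_x(X)+x(A_K[X])=\beta_K(X)+h_K\quad\text{for every }X\in\mathcal F_K. \tag{4}$$

*Proof.* Each edge counted on the left is counted once and has its head $v$ in $X$. We group these edges by $v$.

If $v\in K$, then every edge with head $v$ either enters $X$ or belongs to $A_K[X]$. Together they contribute $h_K$.

If $v\in T-K$, then no edge with head $v$ belongs to $A_K$. If such an edge enters $X$, then it enters $C_v\subseteq X$, so its value is $1$ by Lemma 2.2. These heads contribute $m_K(X)$ in total.

If $v\notin T$, consider a bundle with head $v$. If its tail block is $K$, then each of its edges either enters $X$ or belongs to $A_K[X]$. Otherwise the bundle is disjoint from $A_K$, and its tail block is disjoint from $X$ or contained in $X$. Accordingly, all or none of its edges are counted. These heads contribute $z_K(X)$ in total. •

**Proposition 3.3.** *There is a matroid $M_K$ on $A_K$ with*

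$$P(M_K)=\{x\in[0,1]^{A_K}:\ x(A_K[X])\le\beta_K(X)\text{ for every }X\in\mathcal F_K\}. \tag{5}$$

*Proof.* Apply (4) to $x^0$. Since $\varrho_{x^0}(X)\ge h_K$ for $X\in\mathcal F_K$, we get $\beta_K\ge0$.

On the left of (4), an edge of $A_K$ is counted exactly when its head lies in $X$. Its contribution is therefore a modular function of $X$. Any other edge is counted exactly when it enters $X$, so its contribution is submodular. Hence $\beta_K$ satisfies the submodular inequality for any two members of $\mathcal F_K$ that share a node of $K$.

For $\emptyset\ne J\subseteq A_K$, put

$$b(J)=\min\{\beta_K(X):\ X\in\mathcal F_K,\ J\subseteq A_K[X]\}.$$

The set $C_K$ is always eligible, and $b$ is non-negative, non-decreasing and integer-valued. Suppose that $J$ and $J'$ share an edge, and let $X$ and $X'$ attain their minima. The shared edge has an end in $K$, and this end lies in $X\cap X'$. Therefore

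$$b(J)+b(J')\ge\beta_K(X\cap X')+\beta_K(X\cup X')\ge b(J\cap J')+b(J\cup J').$$

Thus Theorem 3.1(a) applies. For $x\ge0$, the inequalities $x(J)\le b(J)$ are equivalent to those in (5). •

### 3.2 Connectors of a given profile

Let $M_1$ be the direct sum of the matroids $M_K$ and the free matroid on the edges that lie in no $A_K$.

The bundles, together with the sets of edges entering the individual terminals, partition $A$. Let $M_2$ be the partition matroid that allows $z(B)$ edges from each bundle $B$ and $h(t)$ edges entering each terminal $t$. Put

$$N=\sum_{t\in T}h(t)+\sum_Bz(B).$$

**Theorem 3.4.** *If $z$ is integral and $P(z)\neq\emptyset$, then*

$$Q(z)=\{x\in P(M_1)\cap P(M_2):\ x(A)=N\}.$$

*Consequently, $Q(z)$ is a non-empty integral polytope, and the trimmed connectors of profile $z$ are exactly the common independent sets of $M_1$ and $M_2$ of size $N$.*

*Proof.* A vector $x\in[0,1]^A$ belongs to $P(M_2)$ and satisfies $x(A)=N$ if and only if it is trimmed and has profile $z$. For such a vector, we must show that $x\in P$ if and only if $x\in P(M_1)$.

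If $x\in P$, then (4) holds for every $K$, and $\varrho_x(X)\ge h_K$ on $\mathcal F_K$. Hence $x$ satisfies the inequalities in (5).

Conversely, let $x\in P(M_1)$. We first prove, by induction on $|C_K|$, that $x$ serves the terminals of each block $K$. By (2) and the induction hypothesis, $x$ serves all terminals in $C_K-K$. Thus (4) and (5) give $\varrho_x(Y)\ge h_K$ for every $Y\in\mathcal F_K$.

Let $X\subseteq C_K$ meet $K$. As long as $X-K$ contains a terminal $w$ with $C_w\not\subseteq X$, replace $X$ by $X\cup C_w$. The set stays inside $C_K$ by (2), and $\varrho_x$ does not increase by (3). The process ends with a member of $\mathcal F_K$, so the original set satisfies $\varrho_x(X)\ge h_K$. This completes the induction.

Now let $v\in X\subseteq V-r$ be arbitrary. Since all terminals are served, repeated use of (3) gives a set $Y$ with $X\subseteq Y\subseteq V-r$ such that $\varrho_x(Y)\le\varrho_x(X)$ and $C_t\subseteq Y$ for every $t\in Y\cap T$. In particular, $Y$ is a union of blocks.

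An edge entering $Y$ whose head is a terminal $t$ also enters $C_t$, so both $x$ and $x^0$ equal $1$ on it. The other edges entering $Y$ form a union of bundles, and $x$ and $x^0$ have the same profile. Hence

$$\varrho_x(X)\ge\varrho_x(Y)=\varrho_{x^0}(Y)\ge h(v),$$

and $x\in P$.

Finally, $x(A)\le N$ is valid for $P(M_2)$. So $Q(z)$ is a face of $P(M_1)\cap P(M_2)$, and it is integral by Theorem 3.1(b). •

Independence in $M_2$ is tested by counting. A set $J$ is independent in $M_1$ if and only if $\beta_K(X)-|J\cap A_K[X]|\ge0$ for all $K$ and all $X\in\mathcal F_K$. For each $t\in K$, the members of $\mathcal F_K$ containing $t$ form an explicitly described lattice family. On this family the expression is submodular, and it can be evaluated from $z$ alone.

Submodular function minimization and weighted matroid intersection have strongly polynomial algorithms [14]. So, given $z$, a cheapest trimmed connector of profile $z$ can be found in strongly polynomial time. By Lemma 2.3, Theorem 3.4 and $c\ge0$, its cost is

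$$\min\{cx:\ x\in P(z)\}. \tag{6}$$

### 3.3 Node bounds and cheapest flames

We return to the setting of the introduction, with $k$, $g$ and demands satisfying (1). Construct a digraph $D^+$ as follows. Add a new root $r^+$ and $k$ parallel edges $r^+r$. For each node $v$ with $g(v)<k$, add a node $v^+$, move the tails of the edges leaving $v$ to $v^+$, and add $g(v)$ parallel edges $vv^+$. Let $E^+$ be the set of new edges, and give them cost zero. The usual correspondence between paths gives

$$\lambda(r^+,v;F\cup E^+)=\min\{k,\lambda_g(r,v;F)\}\quad\text{for }F\subseteq A,\ v\in V-r. \tag{7}$$

Extend $h$ by $h(r)=k$ and $h(v^+)=0$. Then $F$ is a connector of $D$ if and only if $F\cup E^+$ is a connector of $D^+$.

**Theorem 3.5.** *Let $D$, $k$ and $g$ be arbitrary, and let $h$ satisfy* (1).

(a) *If every node of $V-r$ is saturated, then the inclusionwise minimal connectors are the common independent sets of size $\sum_{v\in V-r}h(v)$ of two matroids on $A$. No common independent set is larger.*

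(b) *If the head of every edge of positive cost is saturated, then a cheapest connector can be found in strongly polynomial time by one weighted matroid intersection.*

*Proof.* In $D^+$, let $T$ consist of $r$ and the saturated nodes. By (7), this is a valid set of terminals. Put $z(B)=|B|$ for every bundle $B$. The all-one vector lies in $P(z)$. Every connector of profile $z$ contains $E^+$, because the edges $vv^+$ lie in bundles and the edges $r^+r$ are forced by $h(r)=k$.

In case (b), all bundles have cost zero. Hence some cheapest connector of $D^+$ has profile $z$, and (6) applies.

In case (a), the bundles consist of the edges $vv^+$ only. By Lemma 2.3, a minimal connector of $D$ has in-degree $h(v)$ at every node $v$. Conversely, a connector with these in-degrees is minimal. Thus $F$ is a minimal connector if and only if $F\cup E^+$ is a trimmed connector of profile $z$. Such a connector exists, so $E^+$ is independent in both $M_1$ and $M_2$. The statement now follows from Theorem 3.4 by contracting $E^+$ in both matroids. •

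Take $k=|A|$ and make every node saturated. The choices $g\equiv k$ and $g\equiv1$ give the following.

**Corollary 3.6.** *In every rooted digraph, a cheapest full flame can be found in strongly polynomial time. The same holds for a cheapest subgraph that preserves the maximum number of openly disjoint $rv$-paths for every node $v\neq r$.*

## 4 Connectors with Steiner nodes

### 4.1 Polyhedral description and algorithms

The next two theorems use the setting of Section 2. They apply to general $k$ and $g$ through $D^+$.

**Theorem 4.1.** *For every integer vector $z$, the polytope $P(z)$ is the convex hull of the incidence vectors of the connectors of profile $z$.*

*Proof.* Let $x\in P(z)$, and take $x'\le x$ in $Q(z)$ by Lemma 2.3. The two vectors have the same profile, so they differ only on edges whose heads are terminals. By Theorem 3.4, $x'$ is the expected incidence vector of a random connector of profile $z$. Add each missing edge $e$ to this connector with probability $(x(e)-x'(e))/(1-x'(e))$. The result is again a connector of profile $z$, and its expected incidence vector is $x$. •

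Thus integrality has to be imposed only on the profile. We use the following result of the preprint [16]: a rational mixed-integer linear program with $d$ integer variables and encoding length $L$ can be solved deterministically in time $2^{O(d)}L^{O(1)}$. With Lenstra's algorithm [11] in its place, the next theorem holds with a larger function of $d$ instead of $2^{O(d)}$.

**Theorem 4.2.** *If exactly $d$ bundles contain an edge of positive cost, then a cheapest connector can be found in time $O^*(2^{O(d)})$.*

*Proof.* Minimize $cx$ over $x\in P$, requiring that $x(B)$ be an integer for each of these $d$ bundles and that $x(B)=|B|$ for all other bundles. Membership in $P$ is expressed by one flow $\varphi_v\le x$ of value $h(v)$ for each node $v$. This is a program of polynomial size with $d$ integer variables.

Some cheapest connector contains all edges of cost zero and is therefore feasible for the program. Conversely, an optimal solution $x$ of the program has an integer profile $z$. By (6), matroid intersection gives a connector of cost at most $cx$. •

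**Theorem 4.3.** *Let $g\equiv k$, let $h$ satisfy* (1)*, and suppose that exactly $s$ nodes of $V-r$ have demand less than $k$. A cheapest connector can be found within each of the following time bounds:*

(a) $O^*(2^{O(s^2)})$;

(b) $O^*((s+1)^{ks})$;

(c) $O^*(2^{O(s)})$, *provided that no edge of positive cost joins two Steiner nodes.*

*Proof.* Here $D^+$ has node set $V+r^+$. Let $T$ consist of $r$ and the nodes of demand $k$. Exactly $k$ edges enter $V$, so $C_t=V$ for every $t\in T$. Hence $T$ is a single block. A Steiner node is therefore the head of at most $s$ bundles: one from $T$, and one from each other Steiner node. Theorem 4.2 applies with $d\le s^2$ in general, and with $d\le s$ in case (c).

For (b), apply Theorem 1.2 to a cheapest connector of $D^+$. All connectivities from $r^+$ are at most $k$, so we obtain a cheapest connector with all in-degrees at most $k$. At each Steiner node, its profile has at most $\binom{s+k}{k}\le(s+1)^k$ possibilities. For each resulting vector $z$, test whether $P(z)\ne\emptyset$ by linear programming, and if so compute a connector of cost (6). Return the cheapest connector found. •

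### 4.2 Lower bounds for edge-disjoint paths

For the Exponential Time Hypothesis (ETH) and W[1]-hardness, see [5]. We use two known consequences of ETH.

- A minimum vertex cover of an $n$-vertex graph of maximum degree three cannot be found in time $2^{o(n)}$ [8].
- The existence of a homomorphism from a simple graph on $n$ vertices to a simple graph on at most $n$ vertices cannot be decided in time $2^{o(n\log n)}$ [4].

**Theorem 4.4.** *Assume ETH. Even when $g\equiv k$, all demands lie in $\{0,k\}$ and all costs lie in $\{0,1\}$, a cheapest connector cannot be found*

(a) *in time $O^*(2^{o(s^2)})$, when $k$ is part of the input;*

(b) *in time $O^*(2^{o(s\log s)})$, for any fixed $k\ge3$;*

(c) *in time $O^*(2^{o(s)})$, when $k=1$ and no edge joins two Steiner nodes.*

*Proof.* Each construction starts with a digraph on $S+r$, where $S$ is the set of Steiner nodes, and then adds tests. For $\emptyset\neq Z\subseteq S$ and $1\le j\le k$, the **test** $(Z,j)$ is a new node of demand $k$ with no leaving edge. It receives $k-j$ edges from $r$ and $k$ edges from each node of $Z$, all of cost zero.

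We consider only edge sets $F$ that contain all edges of cost zero. By Menger's theorem, the demand of the test is met if and only if

$$\text{at least }j\text{ edges of }F\text{ enter }Y\quad\text{whenever }Z\subseteq Y\subseteq S. \tag{8}$$

(a) Let $G$ be a graph on $n$ vertices with maximum degree three, and let $a=\lceil\sqrt n\rceil$. Put $S=L\cup R$, where

$$L=\{u_1,\dots,u_a\},\qquad R=\{v_1,\dots,v_a,w_1,\dots,w_{6a}\}.$$

A **cell** is a pair in $L\times R$. The cells containing $u_i$ form row $i$. Identify the vertices of $G$ with distinct cells of the form $u_iv_j$.

Each row is touched by at most $3a$ edges of $G$. So the edges of $G$ that join different rows can be coloured greedily with $6a$ colours in such a way that edges touching a common row get different colours. If such an edge joins rows $i$ and $i'$ and has colour $\gamma$, subdivide it by the two cells $u_iw_\gamma$ and $u_{i'}w_\gamma$, in this order from its end in row $i$. The colouring ensures that no cell is used twice.

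In the resulting graph $G'$, adjacent cells share a node. Each double subdivision raises the vertex cover number by exactly one.

For every vertex $uv$ of $G'$, create an edge $uv$ of cost one. Give each node of $L$ exactly $7a$ parallel edges of cost zero from $r$, and put $k=7a^2+1$. The number of edges of $F$ entering a set $Y\subseteq S$ is

$$7a\,|Y\cap L|+|\{uv\in F:\ u\in L-Y,\ v\in Y\cap R\}|.$$

This is non-decreasing in $Y$, because each node of $L$ sends at most $7a$ edges to $R$. Hence (8) has to be checked only for $Y=Z$.

For adjacent vertices $e,f$ of $G'$, let $Z$ consist of the heads of $e$ and $f$ and all nodes of $L$ other than their tails. Since $e$ and $f$ share a node, they are the only edges from $L-Z$ to $Z\cap R$. Add the test $(Z,\,7a|Z\cap L|+1)$. It is passed exactly when $F$ contains $e$ or $f$. The minimum cost of a connector therefore equals the vertex cover number of $G'$. As $s=8a=O(\sqrt n)$, statement (a) follows.

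(b) Let $G$ and $H$ be simple graphs with $3\le|V(H)|\le|V(G)|=n$; smaller target graphs $H$ are easy to handle. Let $S$ be the disjoint union of their vertex sets. Add one edge of cost zero from $r$ to each vertex of $H$. Add an edge of cost one from each vertex of $H$ to each vertex of $G$. Add the test $(\{v\},1)$ for every $v\in V(G)$.

An edge set of cost at most $n$ passes these tests exactly when it chooses one edge $\psi(v)v$ for each $v\in V(G)$. On $S+r$, such a set is an arborescence of depth two. Condition (8) then says that $Z$ meets at least $j$ of its branches, that is,

$$|(Z\cap V(H))\cup\psi(Z\cap V(G))|\ge j.$$

For each edge $vv'$ of $G$, add the test $(\{v,v'\},2)$. Also add the tests $(\{v,v',u,u'\},3)$ for all pairs $u,u'$ of distinct non-adjacent vertices of $H$. Together, these say that $\psi(v)\ne\psi(v')$ and that $\{\psi(v),\psi(v')\}$ is not a non-adjacent pair. So a connector of cost at most $n$ exists if and only if $G$ has a homomorphism to $H$. As $s\le2n$, statement (b) follows.

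(c) For a graph $G$, put $S=V(G)$ and add an edge of cost one from $r$ to each vertex. Add the test $(\{u,v\},1)$ for each edge $uv$ of $G$. The minimum cost of a connector equals the vertex cover number of $G$. •

### 4.3 Hardness for openly disjoint paths

For $g\equiv1$, each node $v^+$ of $D^+$ has its own block, so a single Steiner node may be the head of many bundles. The next theorem shows that the problem itself becomes harder.

**Theorem 4.5.** *Let $g\equiv1$, and let all demands lie in $\{0,k\}$ and all costs in $\{0,1\}$. Finding a cheapest connector is NP-hard when $s=1$ and $k$ is part of the input. It is W[1]-hard with parameter $s$ when $k=3$.*

*Proof.* Both reductions start from a graph $G$. Its vertices get demand $k$, and each receives $k$ parallel edges from $r$. Edges have cost zero unless stated otherwise.

For the first statement, put $k=|V(G)|-1$. Add a Steiner node $\sigma$ and an edge $u\sigma$ of cost one for each $u\in V(G)$. For each edge $uv$ of $G$, add a node of demand $k$ with one entering edge from $\sigma$ and one from each vertex of $V(G)-\{u,v\}$.

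Any $k$ openly disjoint paths to this node use all $k$ of its in-neighbours, one on each path. So the path through $\sigma$ must enter $\sigma$ from $u$ or from $v$. Conversely, either of the edges $u\sigma$, $v\sigma$ completes such a system of paths. The minimum cost therefore equals the vertex cover number of $G$.

For the second statement, let $V(G)$ be partitioned into classes $V_1,\dots,V_s$. It is W[1]-hard, with parameter $s$, to decide whether $G$ has a clique meeting every class [5]. Put $k=3$. For each $i$, add a Steiner node $\sigma_i$ and edges $u\sigma_i$ of cost one for $u\in V_i$. Also add a node of demand $3$ with one edge from $\sigma_i$ and two edges from $r$. A connector of cost at most $s$ must then choose exactly one edge $u_i\sigma_i$ for each $i$.

For each non-adjacent pair $u\in V_i$, $w\in V_j$ with $i\ne j$, add a node of demand $3$ with entering edges from $u$, $w$, $\sigma_i$ and $\sigma_j$. If $u_i=u$ and $u_j=w$, then $\{u,w\}$ separates this node from $r$. Otherwise, say $u_i\ne u$. Then there are three openly disjoint paths: one through $u$, one through $w$, and one through $u_i$ and $\sigma_i$. Hence a connector of cost at most $s$ exists if and only if the required clique exists. •

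## 5 Conclusion

Frank's matroid intersection theorem does not depend on all demands being equal. It is enough that each node ask for all the connectivity the digraph offers it, up to a common threshold. This gives a strongly polynomial algorithm for cheapest full flames in arbitrary digraphs, and for their analogue with openly disjoint paths.

For other demands, the problem becomes a matroid intersection once one integer is fixed for each bundle. For edge-disjoint paths and $s$ Steiner nodes, under ETH, the best exponent in the running time has order $s^2$ in general and $s\log s$ for each fixed $k\ge3$. It has order $s$ when no edge of positive cost joins two Steiner nodes.

Two questions remain for $k=2$. We do not know whether the edge-disjoint version can be solved in time $O^*(2^{O(s)})$, or whether the openly disjoint version is fixed-parameter tractable in $s$.
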